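\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\use}{\operatorname{use}}
\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill$\Box$\medskip}

\title{Under the union count, H-index manipulation\\ has approximation threshold $0.7407\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the manipulation of the H-index by unrestricted merging of articles, when a paper that cites several parts of a merged article counts once. Let $\rho=0.7407\ldots$ be the positive root of $\rho=1-e^{-1/\rho}$, and fix $\varepsilon>0$. We give a randomized polynomial-time algorithm that attains a fraction $\rho-\varepsilon$ of the best H-index obtainable by merging. We also construct a monotone, polynomial-time computable index that no merge can increase, and that lies between the best obtainable H-index and $1/\rho+\varepsilon$ times that value. The first constant is optimal unless $\mathsf{NP}=\mathsf{RP}$, and the second unless $\mathsf{P}=\mathsf{NP}$.
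\end{abstract}

\section{Introduction}

The \emph{H-index} of a researcher, due to Hirsch~\cite{Hir05}, is the largest $k$ for which the researcher has $k$ articles with at least $k$ citations each. Google Scholar lets the owner of a profile \emph{merge} articles, and this can raise the index. De Keijzer and Apt~\cite{KA13} studied the operation under the assumption that citation counts add up. They proved that an improvement can be found in polynomial time whenever one exists, while finding the best one is strongly $\mathsf{NP}$-hard. They called for a measure that resists such manipulation.

In the additive model, hardness gives little protection. The problem is essentially bin covering, so the approximation scheme of~\cite{CJK01} comes arbitrarily close to the optimum. However, van Bevern et al.~\cite{BKNSW16} found that Google Scholar does not add the counts. It counts the distinct papers that cite some part of the merged article. Under this \emph{union count}, they showed, even raising the H-index by one is $\mathsf{NP}$-hard. Later work dealt with undoing merges~\cite{BKMNSW20} and with other indices~\cite{PE16,Yan24}.

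This leaves open how much the union count protects against a manipulator who is content with an approximation. The best guarantee that we know to follow directly from the literature is $2/5$ of the optimum. It comes from Boehmer's algorithm for max-min allocation under identical submodular valuations~\cite{Boe26}, a problem that is $\mathsf{NP}$-hard to approximate beyond $1-1/e\approx 0.632$~\cite{KLMM08}.

We settle two questions for the union count, one for the manipulator and one for the designer of an index.
\begin{itemize}
\item What fraction of the best obtainable H-index can be reached efficiently?
\item How close to that value can an efficiently computable index stay, if it never falls below the H-index and no merge can increase it?
\end{itemize}
The same constant answers both.

\section{Three results}

A \emph{profile} $P$ consists of a finite set $A$ of articles, a finite set $U$ of \emph{citers}, and for each $a\in A$ the set $N(a)\subseteq U$ of its citers. Any partition of $A$ defines a \emph{merged profile}. Its articles are the parts, and a part $B$ has the citers $N(B)=\bigcup_{a\in B}N(a)$. We write $h(P)$ for the H-index of $P$, and $h^*(P)$ for the largest H-index of a merged profile.

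An \emph{index} assigns a number to each profile. It is \emph{monotone} if adding an article or a citation never decreases it, and \emph{merge-proof} if merging never increases it. A merge-proof index $I$ with $I\ge h$ also satisfies $I\ge h^*$. Thus $h^*$ is the least merge-proof index that gives everyone at least their H-index. Since $h^*$ is $\mathsf{NP}$-hard to compute, we are led to the following problems.

\paragraph{Approximate manipulation problem} For which $\alpha\le1$ can one find, in polynomial time, a merged profile with H-index at least $\alpha h^*(P)$?

\paragraph{Merge-proof index problem} For which $\alpha\ge1$ is there a polynomial-time computable merge-proof index $I$ with $h\le I\le\alpha h^*$?

\medskip
Let $\rho=0.7407\ldots$ be the positive solution of $\rho=1-e^{-1/\rho}$.

\begin{theorem}\label{thm:alg}
For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm that, given $P$, finds with probability at least $1/2$ a merged profile with H-index at least $(\rho-\varepsilon)h^*(P)$.
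\end{theorem}

\begin{theorem}\label{thm:index}
For every fixed $\varepsilon>0$ there is a monotone merge-proof index $I$, computable in deterministic polynomial time, with $h^*\le I\le(1/\rho+\varepsilon)h^*$.
\end{theorem}

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon\in(0,1-\rho)$ it is $\mathsf{NP}$-hard, given $P$ and $k$, to distinguish $h^*(P)\ge k$ from $h^*(P)\le(\rho+\varepsilon)k$. Hence $\rho$ cannot be replaced by a larger constant in Theorem~\ref{thm:alg} unless $\mathsf{NP}=\mathsf{RP}$, or in Theorem~\ref{thm:index} unless $\mathsf{P}=\mathsf{NP}$.
\end{theorem}

As $1/\rho=1.3499\ldots$, the incentive to merge can be removed entirely by an efficiently computable index that exceeds $h^*$ by at most $35\%$. This concerns merging only, and not splitting or self-citation. The running times depend heavily on $\varepsilon$, and we do not propose the algorithms for practical use.

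The constant has a simple origin. Suppose that $h^*=k$, and deal the articles at random into $\rho k$ groups. Then a group has at least $(1-e^{-1/\rho})k=\rho k$ citers in expectation. The difficulty is that the H-index needs almost every group to come close to this value, and well-cited articles cannot be divided. For instance, let each optimal part consist of five articles that split a common set of $k$ citers evenly and at random. A group can have only about $6.75$ articles on average, and six unrelated articles reach a fraction $1-(4/5)^6<\rho$ of the citers. Our algorithm therefore starts each group with articles that fit together, and we show that what this gains always pays for the indivisibility.

\section{Proofs of the theorems}

We define a merge-proof relaxation of $h^*$ (Lemma~\ref{lem:lp}) and round it with ratio $\rho-\varepsilon$ (Lemma~\ref{lem:round}). The main step is in Lemmas~\ref{lem:point} and~\ref{lem:plan}. Several tools are borrowed. The relaxation is a variant of the configuration LP~\cite{BS06}, and the rounding begins with a simple form of contention resolution~\cite{CVZ14}. Lemma~\ref{lem:plan} uses the greedy rule for budgeted coverage~\cite{KMN99}, and Lemma~\ref{lem:class} is a weak regularity argument in the manner of~\cite{FK99}.

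Throughout, $R\ge10$ is a fixed integer, $[R]=\{1,\dots,R\}$, and
\[
L=1/\rho,\qquad \lambda=L-1=0.3499\ldots,\qquad K=e^{\lambda}<1.42 .
\]
Note that $1-e^{-L}=\rho$. We write $y^+=\max\{y,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the all-ones vector.

\paragraph{The relaxation.}
A \emph{$k$-draft} is a fractional version of a merged article with $k$ citers. It consists of a \emph{core} $C\subseteq A$ with $|C|\le R$ and, for each $a\in A$, a weight $x_a\in[0,1]$ and a vector $z_a\in[0,x_a]^U$ supported on $N(a)$. We require that
\begin{itemize}
\item $\sum_a z_a(u)\le1$ for all $u\in U$, and $\sum_a\|z_a\|_1=k$;
\item $x_a=1$ for $a\in C$, and $\|z_a\|_1\le x_ak/R$ for $a\notin C$.
\end{itemize}
The articles outside the core are the \emph{dust} of the draft. Call an integer $k\ge1$ \emph{feasible} if there is a finitely supported distribution $\pi$ on $k$-drafts with $\E x_a\le1/k$ for every $a$. Let $\Lambda(P)$ be the largest feasible $k$, or $0$ if there is none.

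\begin{lemma}\label{lem:lp}
The index $\Lambda$ is monotone and merge-proof, and $\Lambda\ge h^*$. It can be computed in polynomial time, together with a corresponding distribution $\pi$.
\end{lemma}

\NI\emph{Proof}.
The drafts with a given core form a polytope, so one draft per core suffices. Multiplying the constraints of each draft by its probability gives a linear program of polynomial size. We solve it for $k=1,\dots,|U|$. Monotonicity is clear.

Now take a draft of a merged profile. Give each article $a$ of a part $B$ the weight $x_a=x_B$. Assign each amount $z_B(u)$ to one article of $B$ that $u$ cites. Let the new core consist of the articles that lie in a part of the old core and have $\|z_a\|_1>k/R$. There are fewer than $R$ of them, and every other article satisfies $\|z_a\|_1\le x_ak/R$. This is a draft of the original profile with the same weights, so $\Lambda$ is merge-proof.

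Finally, $k$ articles with at least $k$ citers each give $k$ drafts with singleton cores. Hence $\Lambda\ge h$, and so $\Lambda\ge h^*$.
\HB

\paragraph{Plans.}
Think of the core articles of a draft as occupying \emph{positions} $1,\dots,R$, and of its dust as occupying position $0$. A group will start with a \emph{seed}, namely the articles of one draft at some set $S\subseteq[R]$ of positions. It is completed according to a \emph{plan} $n\in\mathbb{Z}_{\ge0}^{R+1}$, which asks for $n_p$ unrelated articles from each position $p\ge1$ and for $n_0$ small portions of dust. We first study plans in an idealized setting.

Let $\Delta$ be the simplex of probability vectors $q=(q_0,\dots,q_R)$, and write $q(S)=\sum_{p\in S}q_p$. A point $q$ stands for a citer that a random draft credits to position $p$ with probability $q_p$. Define
\begin{align*}
\miss_{S,n}(q)&=(1-q(S))\,(1-q_0/R)^{n_0}\prod_{p\in[R]}(1-q_p)^{n_p},\\
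\use(S,n)&=\bigl(n_0/R,\ n_1+1_{1\in S},\ \dots,\ n_R+1_{R\in S}\bigr).
\end{align*}
These represent the probability of missing the citer and the consumption of each position. We also need the following functions of $q$:
\[
Q=1-q_0,\quad s=\sum_{p\in[R]}q_p^2,\quad
\ell=\frac{s}{(1+\sqrt{1-Q})^2},\quad
\omega_S=e^{Q}(1-q(S))\prod_{p\in[R]\setminus S}(1-q_p).
\]
Here $\ell$ will bound the loss from indivisibility, and $\omega_S$ measures the gain from the seed. Call a random set $S\subseteq[R]$ \emph{cohesive} if it contains each pair of positions with probability at least $1/2$.

\begin{lemma}\label{lem:point}
If $S$ is cohesive, then $\E\max\{1-\lambda,\ \omega_S(1+K\ell)\}\le1$ for every $q\in\Delta$.
\end{lemma}

\NI\emph{Proof}.
If $Q=0$, then $\omega_S=1$ and $\ell=0$. If $q_p=1$ for some $p\ge1$, then $\omega_S=0$. So assume that $0<y_0<1$, where $y_0=s/Q$. Note that $s\le y_0\le Q$. Put
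\[
\varphi(y)=\sum_{j\ge1}\frac{y^j}{j+1},\qquad f(y)=e^{-Q\varphi(y)},\qquad f(1)=0,
\]
so that $(1-y)e^y=e^{-y\varphi(y)}$. The coefficient of $y^j$ in $(\varphi')^2$ is at most $(j+1)^3/(j+2)^2$, and in $\varphi''$ it is the larger number $(j+1)(j+2)/(j+3)$. Hence $f''=Qf\cdot(Q(\varphi')^2-\varphi'')\le0$, and $f$ is concave on $[0,1]$.

The numbers $q(S)$ and $q_p$, $p\in[R]\setminus S$, have sum $Q$. Write the sum of their squares as $s_S=s+T(Q^2-s)$ with $T\in[0,1]$, taking $T=1$ if $Q^2=s$. Since $s_S-s$ is the sum of $q_pq_{p'}$ over the ordered pairs of distinct positions in $S$, cohesion gives $\E T\ge1/2$. Jensen's inequality for $\varphi$, followed by the concavity of $f$, gives
\[
\omega_S\le f(s_S/Q)\le f(y_0)(1-YT),\qquad\text{where } Y=\varphi'(y_0)(Q^2-s).
\]
Let $W=f(y_0)(1+K\ell)$. The function $T\mapsto\max\{1-\lambda,W(1-YT)\}$ is convex and nonincreasing. Its expectation is therefore at most the average of its values at $0$ and $1$. This average is one of $1-\lambda$, $(1-\lambda+W)/2$ and $W(1-Y/2)$. So the following two bounds suffice.

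\begin{enumerate}
\item $W\le1+\lambda$.

From $\ell\le s$ and $\ln y\le\ln2-1+y/2$ we get
\begin{equation}\label{eq:tangent}
\ln(1+K\ell)\le0.194+0.71s .
\end{equation}
Also $Q\varphi(y_0)\ge s/2+s^2/3$. Thus $\ln W\le0.194+0.21s-s^2/3<0.23<\ln(1+\lambda)$.

\item $W(1-Y/2)\le1$.

It is enough to prove $\ln(1+K\ell)\le X$, where $X=Q\varphi(y_0)+Y/2$. The first three terms of $\varphi$ and of $\varphi'$ give
\[
X\ge Q\Bigl(\frac{y_0}2+\frac{y_0^2}3+\frac{y_0^3}4\Bigr)
+Q(Q-y_0)\Bigl(\frac14+\frac{y_0}3+\frac{3y_0^2}8\Bigr)
\ge\frac{Q^2+s+s^2}4+\frac{Qs}3 .
\]
Suppose that $Q\le15/16$. As $Q^2+s^2\ge\max\{s,2Qs\}\ge s/2+Qs$, we have $X\ge s(3/8+7Q/12)$. The function $K/(1+\sqrt{1-Q})^2$ is convex in $Q$. It lies below $3/8+7Q/12$ at $Q=0$, since $0.355<0.375$, and at $Q=15/16$, since $0.909<0.921$. Hence $K\ell\le X$.

Suppose that $Q\ge15/16$. Then $X\ge0.219+0.5625s+s^2/4$. This exceeds the right side of~\eqref{eq:tangent} by $0.025-0.1475s+s^2/4\ge0.025-0.1475^2>0$.
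\end{enumerate}
\HB

Given a finitely supported distribution $\mu$ on $\Delta$, call a pair $(S,n)$ \emph{good} if $\int\miss_{S,n}\,d\mu\le e^{-L}$.

\begin{lemma}\label{lem:plan}
For every such $\mu$ and every cohesive $S$ there is a random plan $n$, jointly distributed with $S$, such that $\|n\|_1\le4R^2$ always, $(S,n)$ is good with probability at least $1-1/R$, and every coordinate of $\E\use(S,n)$ is at most $L+2/R$.
\end{lemma}

\NI\emph{Proof}.
Fix a vector $c\in\Delta$ of strictly positive \emph{prices}. For $y\ge0$, let $B_y$ and $Q_y$ be the sums of $c_p$ and of $q_p$, respectively, over the $p\in[R]$ with $c_p>y$. We first show that
\begin{equation}\label{eq:loss}
\int_0^\infty\frac{(Q_y-B_y)^+}{1-B_y}\,dy\le\ell\qquad\text{for all } q\in\Delta .
\end{equation}
Let $\beta_0=1/(1+\sqrt{1-Q})$. For all $\beta$ we have the identity
\[
(2\beta_0-\beta)(1-\beta Q)-(1-\beta)=Q(\beta-\beta_0)^2 .
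\]
If $Q_y>B_y$, we apply it with $\beta=B_y/Q_y$ and obtain
\[
\frac{Q_y-B_y}{1-B_y}\le Q_y\frac{1-\beta}{1-\beta Q}\le2\beta_0Q_y-B_y
\le\sum_{p\in[R]:\,c_p>y}(2\beta_0q_p-c_p)^+ .
\]
So the integral in~\eqref{eq:loss} is at most $\sum_{p\in[R]}c_p(2\beta_0q_p-c_p)^+\le\beta_0^2s=\ell$.

Next we show that every fixed set $S$ belongs to a good pair $(S,n)$ with
\begin{equation}\label{eq:price}
\ip{c}{\use(S,n)}\le\lambda+\frac1R+\int\max\{1-\lambda,\ \omega_S(1+K\ell)\}\,d\mu .
\end{equation}
Start from the plan with $\use(S,n)=\one$. It has price $1$ and satisfies $\miss_{S,n}\le\omega_S/e$. Let $\nu$ be the measure $\omega_S\mu$, and let $Z$ be its mass. If $Z\le e^{-\lambda}$, this plan will do.

Otherwise we extend the plan by buying \emph{items}, with repetition allowed. Each $p\in[R]$ is an item with price $c_p$ and \emph{share} $q_p$. There are also $R$ identical dust items, each with price $c_0/R$ and share $q_0/R$. Both the prices and the shares of the $2R$ items sum to $1$. Buying an item increments the corresponding entry of $n$ and multiplies $\nu$ pointwise by one minus its share. The pair $(S,n)$ is good once the mass $|\nu|$ is at most $e^{-\lambda}$. Our budget is
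\[
b_0=\lambda+\ln Z+K\int\omega_S\,\ell\,d\mu+\frac1R .
\]
While $|\nu|>e^{-\lambda}$ and the remaining budget is at least $1/R$, buy an affordable item of largest \emph{efficiency}, which is its mean share under $\nu/|\nu|$ divided by its price. Dust is always affordable, and the process ends because the prices are positive.

Suppose that it ends with $|\nu|>e^{-\lambda}$. Then $\nu/|\nu|\le K\omega_S\mu$ throughout. Consider a purchase that lowers the budget from $b$ to $b'$, and any $y\in[b',b]$ with $y\ge1/R$. The items of price at most $y$ were all affordable. They have total price $1-B_y$ and total share $1-Q_y$. So the efficiency of the purchase is at least
\[
\int\frac{1-Q_y}{1-B_y}\,\frac{d\nu}{|\nu|}
\ \ge\ 1-K\int\omega_S\frac{(Q_y-B_y)^+}{1-B_y}\,d\mu .
\]
The purchase lowers $\ln|\nu|$ by at least $b-b'$ times its efficiency, and the intervals $[b',b]$ cover $[1/R,b_0]$. Integrating over $y$ and using~\eqref{eq:loss}, we see that $\ln|\nu|$ falls in total by at least $b_0-1/R-K\int\omega_S\ell\,d\mu=\lambda+\ln Z$. This is a contradiction. So we obtain a good pair of price at most $1+b_0$, and~\eqref{eq:price} follows from $\ln Z\le Z-1$.

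Now let $S$ be cohesive. Consider the convex set of all vectors $\E\use(S,n)$, where $n$ ranges over the finitely supported random plans for which $(S,n)$ is always good. By~\eqref{eq:price} and Lemma~\ref{lem:point}, for every positive $c\in\Delta$ it contains a vector of price at most $L+1/R$. It must then contain a vector with all coordinates below $L+2/R$. Indeed, otherwise a separating hyperplane gives a $c\in\Delta$ for which all its vectors have price at least $L+2/R$. These vectors are nonnegative, so moving $c$ slightly towards the uniform vector gives a contradiction.

The resulting random plan has $\E\|n\|_1\le4R$. Replace it by $0$ whenever $\|n\|_1>4R^2$. This happens with probability at most $1/R$.
\HB

\paragraph{Classes of drafts.}
Let $k$ be feasible, with distribution $\pi$. We may assume that all cores have exactly $R$ articles. To arrange this, split each draft into $k$ equally likely copies, and fill the core of each copy with new uncited articles of its own. These are deleted at the end.

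Order each core arbitrarily. For a draft $D$ and $p\in[R]$, let $v_p=v_p(D)$ be the vector $z_a$ of its $p$th core article, and let $v_0=\sum_{a\notin C}z_a$. For a class (that is, a set) $\tau$ of drafts, let $\E_\tau$ denote expectation under $\pi$ conditioned on $\tau$. Write $\bar v_p=\E_\tau v_p$ when the class is understood. All these vectors lie in $[0,1]^U$ and have $1$-norm at most $k$. In particular $\|v_p-\bar v_p\|^2\le2k$.

\begin{lemma}\label{lem:class}
For every rational $\eta>0$ there is a $\gamma=\gamma(R,\eta)>0$ such that one can find, in polynomial time, disjoint classes of total probability at least $1-2\eta$ with the following properties. Each class $\tau$ has $\pi(\tau)\ge\gamma$, and for all $p\in[R]$, $D\in\tau$ and $g\in\mathbb{R}^U$,
\begin{equation}\label{eq:regular}
|\ip{v_p(D)-\bar v_p}{\one}|\le\eta k,\qquad
\E_\tau\ip{v_p-\bar v_p}{g}^2\le\eta^2k\|g\|^2 .
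\end{equation}
\end{lemma}

\NI\emph{Proof}.
Partition the drafts according to the integers $\lfloor\|v_p\|_1/(\eta k)\rfloor$, $p\in[R]$. The first inequality then holds in this partition and in all its refinements.

The second inequality says that certain rational matrices are positive semidefinite. So it can be tested, and a violating $g$ found, in polynomial time. Suppose that it fails for $\tau$, $p$ and $g$, and put $\xi=\ip{v_p-\bar v_p}{g}/\|g\|$. Since $|\xi|\le\sqrt{2k}$, we have $\E_\tau|\xi|\ge\eta^2\sqrt{k/2}$. Splitting $\tau$ in two according to whether $\xi\ge0$ raises the quantity $\sum_\tau\pi(\tau)\sum_{p}\|\E_\tau v_p\|^2$ by at least $\pi(\tau)(\E_\tau|\xi|)^2\ge\pi(\tau)\eta^4k/2$. This quantity never exceeds $k$.

While the failing classes have total probability above $\eta$, split all of them. There are at most $2/\eta^5$ such rounds, so the final number of classes is at most a constant $M=M(R,\eta)$. Discard the failing classes and those of probability below $\gamma=\eta/M$.
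\HB

\paragraph{The rounding.}
We use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM13}. If $F$ is a real or vector-valued function of independent random variables, and $F^{(j)}$ results from resampling the $j$th of them, then $\E\|F-\E F\|^2\le\frac12\sum_j\E\|F-F^{(j)}\|^2$.

\begin{lemma}\label{lem:round}
For every $\varepsilon\in(0,\rho)$ there are constants $R$, $k_0$ and a randomized polynomial-time algorithm that, given a feasible $k\ge k_0$ and its distribution $\pi$, finds with probability at least $1/2$ a merged profile with H-index at least $(\rho-\varepsilon)k$.
\end{lemma}

\NI\emph{Proof}.
Take $R\ge144/\varepsilon^2$, then $\eta$ sufficiently small, and then $k_0$ sufficiently large. Constants in $O(\cdot)$ depend only on $R$, and $o(\cdot)$ refers to $k\to\infty$ with $R$ and $\eta$ fixed. Compute the classes of Lemma~\ref{lem:class}, and put $k_\tau=k\pi(\tau)\ge\gamma k$. We build $m$ disjoint groups, where $m$ is an integer between $(1-6/R)\rho k$ and $(1-5/R)\rho k$. There are four steps.

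\begin{enumerate}
\item \emph{Seeds.} For $i=1,\dots,m$, group $i$ draws an independent draft $D_i$ from $\pi$ and takes those of its core articles that no earlier group has taken. Let $S_i$ be the set of their positions. The class of the group is the class of $D_i$, if it has one.

An article lies in a random core with probability at most $1/k$. So, given $D_i$, a pair of positions lies in $S_i$ with probability at least $(1-2/k)^{i-1}$. Since $m/k<3/4$, the average of this bound over $i$ is at least
\[
\frac{1-e^{-2m/k}}{2m/k}\ge\frac{1-e^{-3/2}}{3/2}>\frac12 .
\]
Hence the random set $S^\tau$, defined as $S_i$ for a uniform $i$ conditioned on $D_i\in\tau$, is cohesive. Its law can be computed by inclusion--exclusion. Indeed, $\Pr(S_i\supseteq S\mid D_i)$ is the $(i-1)$th power of the probability that a random core avoids the articles at the positions $S$ of $D_i$.

\item \emph{Plans.} For a class $\tau$ and a citer $u$, let $\bar v(u)=(\bar v_0(u),\dots,\bar v_R(u))$ and $\sigma_u=\|\bar v(u)\|_1$. Then $\sigma_u\le1$ and $\sum_u\sigma_u=k$. Let $\mu_\tau$ put mass $\sigma_u/k$ on $\bar v(u)/\sigma_u$, for each $u$ with $\sigma_u>0$.

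Apply Lemma~\ref{lem:plan} to $\mu_\tau$ and $S^\tau$. A suitable joint law can be found by a linear program with constantly many variables. To allow rational coefficients, we only ask for expected use at most $L+3/R$, and from now on call a pair good if $\int\miss_{S,n}\,d\mu_\tau\le e^{-L}+1/R$. Each group $i$ of class $\tau$ draws a plan $n^i$ from this law, conditioned on $S_i$. Put $t_i=n^i_0/(R-1)$.

\item \emph{Piles.} For an article $a$, let
\[
\kappa_a=k\Pr_\pi(a\in C)\le1,\qquad \theta_a=\frac1k\sum_{i=1}^m(1-\kappa_a/k)^{i-1}\le\rho .
\]
If $a$ is in the core of $D$, then with probability $k\pi(D)\theta_a$ it is taken in Step~1 by a group that drew $D$. It remains untaken with probability $1-\kappa_a\theta_a>1/4$.

Independently of everything else, each article $a$ draws at most one \emph{reserve} draft. It draws $D$ with probability
\[
\frac{k\pi(D)(1-\theta_a)}{1-\kappa_a\theta_a}\ \text{ if $a$ is in the core of $D$},\qquad
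\frac{k\pi(D)x_a(D)}{1-\kappa_a\theta_a}\ \text{ otherwise}.
\]
These probabilities sum to at most $1$, because $k\E x_a\le1$. If the reserve has class $\tau$ and contains $a$ at position $p\ge0$, we say that $a$ \emph{points to} $(\tau,p)$. We then put $w_a=z_a/x_a\in[0,1]^U$, with $z_a$ and $x_a$ taken from the reserve. \emph{Pile} $(\tau,p)$ consists of the untaken articles that point to $(\tau,p)$.

\item \emph{Dealing.} For $p\ge1$, shuffle pile $(\tau,p)$ and deal $n^i_p$ of its articles to each group $i$ of class $\tau$. Give each article of pile $(\tau,0)$ independently to at most one group of class $\tau$, choosing group $i$ with probability $t_i/k_\tau$. Give up if a pile is too small or these probabilities sum to more than $1$. Articles left over remain unmerged.
\end{enumerate}

\NI\emph{The piles are as expected.}
We claim that with probability $1-o(1)$ over Steps 1--3, the following hold for all classes $\tau$ and all $p\in[R]$.
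\begin{itemize}
\item[(a)] Step 4 does not give up, and pile $(\tau,p)$ has at least $k_\tau/5$ articles.
\item[(b)] For every $g$, the sum of $\ip{w_a-\bar v_p}{g}^2$ over pile $(\tau,p)$ is at most $5k_\tau\eta^2k\|g\|^2$.
\item[(c)] The sum of $w_a$ over pile $(\tau,0)$ is $k_\tau(\bar v_0+d)$, where $\|d\|\le\eta\sqrt k$ and $|\ip{d}{\one}|\le\eta k$.
\end{itemize}

We begin with the expectations. Let $s_{\tau,p}\le\rho k_\tau$ be the expected number of groups of class $\tau$ with $p\in S_i$. By Step~3, pile $(\tau,p)$ has expected size $k_\tau-s_{\tau,p}>k_\tau/4$. By Step~2, the expected demand on it is at most
\[
m\pi(\tau)(L+3/R)-s_{\tau,p}\le(1-2/R)k_\tau-s_{\tau,p}.
\]
Likewise the sum of the $t_i$ over the groups of class $\tau$ has expectation at most $(1-2/R)k_\tau R/(R-1)\le(1-1/R)k_\tau$. Finally $\E d=0$.

For the variances, let each group draw in advance a plan for every possible pair $(\tau,S)$. The data of the groups and the reserves of the articles are then independent variables. Resampling the data of one group changes the owner, in Step~1, of at most $2R$ articles. So it affects at most $2R+1$ seeds and plans, and moves at most $2R$ articles into or out of piles. Resampling a reserve affects a pile only by that one article, and only if the old or the new reserve points to it.

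The expected number of articles pointing to $(\tau,p)$ is at most $4k_\tau$. By the Efron--Stein inequality, the sizes, demands and sums of $t_i$ relevant to (a) therefore have variance $O(k)$. The expected sum of $\|w_a\|_1$ over the articles pointing to $(\tau,0)$ is at most $4k^2$, and always $\|w_a\|^2\le\|w_a\|_1\le k$. The same inequality thus gives $\E\|k_\tau d\|^2=O(k^2)$ and $\E\ip{k_\tau d}{\one}^2=O(k^3)$. Chebyshev's inequality now yields (a) and (c).

For (b), let $H$ be the sum of the matrices $(w_a-\bar v_p)(w_a-\bar v_p)^{\mathsf T}$ over all articles pointing to $(\tau,p)$, whether taken or not. The sum in (b) is at most $g^{\mathsf T}Hg$. By~\eqref{eq:regular}, $\E H$ has operator norm at most $4k_\tau\eta^2k$. The articles contribute independently to $H$, so the expected squared Frobenius norm of $H-\E H$ is at most $4k_\tau(2k)^2=O(k^3)$. With probability $1-o(1)$ this norm is below $k_\tau\eta^2k$. This proves the claim.

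\medskip
\NI\emph{Most groups have enough citers.}
For a list of vectors $w^1,\dots,w^j\in[0,1]^U$, define its \emph{value} as
\[
\sum_{u\in U}\Bigl(1-\prod_{r=1}^j(1-w^r(u))\Bigr).
\]
Replacing an entry $w'$ by $w$ changes the value by $\ip{w-w'}{\one-g}$. Here $g\in[0,1]^U$ depends only on the other entries, and $\|g\|^2\le\|g\|_1$ is at most the sum of their $1$-norms.

Consider a group $i$ of class $\tau$, and write $S,n,t$ for $S_i,n^i,t_i$. Its list consists of $\sum_{p\in S}v_p(D_i)$ and of the vectors $w_a$ of the articles dealt to it. All entries are supported on the citers of the group, so the value is a lower bound on their number. On the event (a)--(c), we replace the entries by class averages in three stages.

\emph{First, the dust.} Condition on everything except the dealing of the dust. A dust article changes the value by at most $\|w_a\|_1\le k/R$. By the Efron--Stein inequality and (c), the value has variance at most $2tk^2/R$. Let $\one-g$ be the coordinatewise product of $\one-w$ over the entries $w$ that are not dust, and let $\one-g'=(\one-g)e^{-t\bar v_0}$, again coordinatewise. Then $\|g'\|^2\le\|g'\|_1=O(k)$. The mean of the value is at least
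\[
\sum_u\Bigl(1-(1-g(u))e^{-t(\bar v_0(u)+d(u))}\Bigr)
\ \ge\ \|g'\|_1+t\ip{d}{\one-g'}-\tfrac12t^2\|d\|^2
\ \ge\ \|g'\|_1-O(\eta k),
\]
by Taylor's theorem and (c). Moreover $e^{-y/(R-1)}\le1-y/R$ for $y\in[0,1]$. So $\|g'\|_1$ is at least the value of the list in which the dust is replaced by $n_0$ copies of $\bar v_0/R$. We continue with that list, which has at most $4R^2+1$ entries and value $O(k)$.

\emph{Second, the other dealt articles.} Condition on Steps 1--3. By (a), these articles are within total variation distance $o(1)$ of independent uniform draws from their piles. We treat them as such, at an expected error of $o(k)$. Replace their vectors one at a time by the corresponding $\bar v_p$. Each replacement changes the value by $|\ip{w_a-\bar v_p}{\one-g}|$ in absolute terms, where $g$ is independent of $a$ and $\|g\|^2=O(k)$. By (a), (b) and the first inequality of~\eqref{eq:regular}, this has expectation $O(\eta k)$.

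\emph{Third, the seed.} Replace its vector by $\sum_{p\in S}\bar v_p$. The other entries now depend only on $\tau$ and $n$, so the absolute change is at most $\sum_{p\in[R]}|\ip{v_p(D_i)-\bar v_p}{\one-g_{\tau,n}}|$, where $\|g_{\tau,n}\|^2=O(k)$. Summing this over all $O(1)$ possible plans gives a bound that depends on $D_i$ alone. By~\eqref{eq:regular}, its expectation is $O(\eta k)$.

The final list has value $\sum_u(1-\miss_{S,n}(\bar v(u)))$. For $q\in\Delta$, the function $\sigma\mapsto\miss_{S,n}(\sigma q)$ on $[0,1]$ is a product of nonnegative nonincreasing affine functions. It is therefore convex, and it equals $1$ at $0$. Hence the final value is at least $k\int(1-\miss_{S,n})\,d\mu_\tau$, which is at least $(\rho-1/R)k$ if $(S,n)$ is good.

Define the \emph{deficit} of a group $B$ as $(\rho k-|N(B)|)^+$, and choose a group uniformly at random. With probability at least $1-2\eta-1/R-o(1)$ it has a class, its pair is good, and (a)--(c) hold. Within each class $\E t\le(L+3/R)R/(R-1)\le2$, so the fluctuation of the dust contributes at most $2k/\sqrt R$ to the expected deficit. Altogether the expected deficit is at most
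\[
\Bigl(\frac2{\sqrt R}+\frac2R+O(\eta)+o(1)\Bigr)k\le\frac{3k}{\sqrt R}\le\frac{\varepsilon^2k}4 .
\]
By Markov's inequality, with probability at least $1/2$ at most $\varepsilon k/2$ groups have a deficit above $\varepsilon k$. Since $m\ge(\rho-\varepsilon/2)k$, at least $(\rho-\varepsilon)k$ groups then have at least $(\rho-\varepsilon)k$ citers each.
\HB

\NI\textbf{Proof of Theorem~\ref{thm:alg}}.
We may assume $\varepsilon<\rho$. Take $R$ and $k_0$ from Lemma~\ref{lem:round}. If $h^*\ge k$, then this is witnessed by $k$ disjoint groups of at most $k$ articles each. So exhaustive search decides in polynomial time whether $h^*<k_0$, and finds an optimal partition in that case. Otherwise $\Lambda\ge h^*\ge k_0$ by Lemma~\ref{lem:lp}, and we apply Lemma~\ref{lem:round} with $k=\Lambda$.
\HB

\NI\textbf{Proof of Theorem~\ref{thm:index}}.
Choose $\varepsilon'\in(0,\rho)$ with $1/(\rho-\varepsilon')\le1/\rho+\varepsilon$, and take the constants $R$ and $k_0$ of Lemma~\ref{lem:round} for $\varepsilon'$. Define $I=h^*$ if $h^*<k_0$, and $I=\Lambda$ otherwise. This is computable in deterministic polynomial time, and $h^*\le I\le\Lambda$. In the second case Lemma~\ref{lem:round} shows that $h^*\ge(\rho-\varepsilon')I$.

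Let $P'$ arise from $P$ by merging, or by deleting articles or citations. If $h^*(P)<k_0$, then $I(P')=h^*(P')\le h^*(P)=I(P)$. Otherwise $I(P')\le\Lambda(P')\le\Lambda(P)=I(P)$. So $I$ is merge-proof and monotone.
\HB

\NI\textbf{Proof of Theorem~\ref{thm:hard}}.
The reduction adapts Feige's construction for maximum coverage~\cite{Fei98}. The idea of obtaining many disjoint covers from the symmetry of colourings comes from~\cite{FHKS02}; see also~\cite{KLMM08}. By~\cite{FHKS02}, there is a constant $\zeta>0$ for which it is $\mathsf{NP}$-hard to distinguish two kinds of $5$-regular graphs $(V,E)$. YES-instances are $3$-colourable. In NO-instances, every $3$-colouring leaves at least a fraction $\zeta$ of the edges monochromatic.

Fix an integer $j$. Call $f\in E^j$ \emph{incident} to $v\in V^j$ if this holds in each coordinate. A \emph{label} $\alpha$ of $f$ properly colours each of its $j$ edges separately, so there are $6^j$ labels. It induces a colour vector $\alpha|_v\in[3]^j$. Suppose that we assign a label to every $f$ and a colour vector to every $v$. For a NO-instance and $j=1$, they agree on a random incident pair with probability at most $1-\zeta/2$. By the parallel repetition theorem~\cite{Raz98}, for every $\delta>0$ there is a constant $j$ for which this probability is at most $\delta$ on all NO-instances.

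Fix also an integer $r$. The articles of our profile are the pairs $(f,\alpha)$. The citers are the tuples $(v,f_1,\dots,f_r,\chi)$, where each $f_i$ is incident to $v$ and $\chi$ is a function from $[3]^j$ to $[r]$. Such a citer cites the articles $(f_i,\alpha)$ with $\chi(\alpha|_v)=i$, for $i\in[r]$.

For a YES-instance, take a proper colouring and permute its colours separately in each of the $j$ coordinates. Each choice of permutations selects one label for every $f$, and all labels selected around a given $v$ induce the same colour vector. So every citer cites a selected article. The $6^j$ selections partition the articles.

For a NO-instance, let $B$ be a set of at most $L|E|^j$ articles, of which $b_f$ have first component $f$. For a uniformly random citer, each $f_i$ is uniform on $E^j$, so $\E b_{f_i}\le L$. Say that distinct $i,i'$ \emph{clash} if $B$ contains articles $(f_i,\alpha)$ and $(f_{i'},\alpha')$ with $\alpha|_v=\alpha'|_v$.

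Assign to each $f$ a random one of its labels in $B$. Independently, assign to each $v$ the colour vector induced by a random label in $B$ of a random incident $f$. Where there is no such label, choose arbitrarily. These assignments agree with probability at most $\delta$. Hence, for any $M$, the probability that $i,i'$ clash and $b_{f_i},b_{f_{i'}}\le M$ is at most $M^2\delta$. So some pair clashes with probability at most $rL/M+r^2M^2\delta$.

If no pair clashes, then over the choice of $\chi$ the citer misses $B$ with probability at least $(1-1/r)^{\sum_i b_{f_i}}$. By Jensen's inequality, the fraction of citers that miss $B$ is therefore at least
\[
(1-1/r)^{rL}-rL/M-r^2M^2\delta .
\]
Choose the constants $r$, $M$ and $\delta$, in this order, to make this at least $e^{-L}-\varepsilon$. Then $B$ is cited by at most a fraction $\rho+\varepsilon$ of the citers.

Finally, let $J$ be the number of citers. Make $J$ copies of every article and $6^j$ copies of every citer, and put $k=6^jJ$. The resulting profile has polynomial size, with $k$ citers and $k|E|^j$ articles. For a YES-instance, the articles split into $k$ parts that are cited by everyone, so $h^*\ge k$. For a NO-instance, among any more than $(\rho+\varepsilon)k$ disjoint parts there is one with at most $L|E|^j$ articles. It has at most $(\rho+\varepsilon)k$ citers, so $h^*\le(\rho+\varepsilon)k$.

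For small enough $\varepsilon$, an index as in Theorem~\ref{thm:index} with a larger constant in place of $\rho$ would distinguish the two cases. So would an algorithm as in Theorem~\ref{thm:alg} with a larger constant, with one-sided error.
\HB

\end{document}
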